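# Reservoir Sampling for Episodic Memory in Optimal Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Young, Sutton and Yang (2018) gave a reinforcement learning agent a memory of $n$ past states, in which the probability of holding a set of states is proportional to the product of their weights. Their main theorem shows that this distribution can be maintained exactly on a stream with $O(n)$ space and $O(n)$ operations per time-step. We reduce the cost of a time-step to $O(\log n)$ expected operations. The distribution remains exact, only $n$ states are stored, and the space is $O(n)$ on every run. The bound holds at each time-step, for streams of any length and arbitrary positive weights. A matching $\Omega(\log n)$ lower bound holds in the same real-number model. The main new ingredient is a way to discard most of the information about past weights without introducing any bias.

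---

An agent with bounded memory must decide at every step whether its newest observation should displace an older one. The decision is irreversible, and it is made throughout the agent's lifetime. We would therefore like it to follow a distribution which is easy to reason about, at a cost which grows slowly with the size of the memory.

Young et al. (2018) assign a weight $w_i>0$ to the state seen at time $i$. With $T_t=\{0,\dots,t-1\}$, they require the set $\mathcal M_t$ of indices in memory at time $t\ge n$ to satisfy

$$
P(\mathcal M_t=S)=\frac{w^S}{e_n(T_t)}\quad\text{for } S\in\binom{T_t}{n},\qquad\text{where } w^S=\prod_{i\in S}w_i,\quad e_k(A)=\sum_{L\in\binom Ak}w^L. \tag{1}
$$

This product form leads to simple gradient estimates for the network which produces the weights. Their sampler passes over all $n$ memory slots whenever a state arrives.

In this work we maintain equation 1 in logarithmic expected time. There are two obstacles. The choice of the state to evict depends jointly on the whole memory. Moreover, the probability of admitting a state is a ratio of symmetric polynomials in all past weights, and the usual recurrence for these polynomials already takes $n$ operations.

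We handle the first obstacle by rejection sampling, computing each acceptance probability only as accurately as the decision requires. For the second, we normally record just $O(\log n)$ powers of each small weight. By itself this would give an approximate sampler. We show that a slight reluctance to admit new states makes the error one-sided and summable over the entire future. A single random number then tells us, usually at once, that no correction will ever be needed. In the rare remaining case we keep the full information for as long as a correction might be needed.

## 1 Related Work

In survey statistics equation 1 is called conditional Poisson or rejective sampling (Hájek, 1964). Chen et al. (1994) give recursions and samplers for a population which is known in advance. To our knowledge, the $O(n)$ bound of Young et al. (2018) is the best previous update time for an exact reservoir with this distribution. Their bound is worst-case, whereas ours is an expectation over the algorithm's own random numbers.

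Fast reservoirs are known for other distributions. Examples are uniform sampling (Vitter, 1985), successive sampling (Efraimidis and Spirakis, 2006), and the design of Chao (1982), which Cohen et al. (2009) implement in $O(\log n)$ time per item. Cohen et al. also prove a lower bound for their problem. These methods do not produce equation 1 for general weights.

Several of our tools are borrowed. The ideal eviction rule is the reversal of a coupling due to Broman et al. (2011, Lemma 2.2). For sums of Bernoulli variables, the sparsity of the Fourier transform and the approximation of its logarithm through power sums are used by Diakonikolas et al. (2016). Refining an acceptance probability on demand is the series method described by Devroye (1986). Splitting a transition into a minorant and a residual is familiar from Nummelin (1978). Our contribution is the construction which combines these into an exact sampler in bounded space, and in particular Lemma 2 and its use in Algorithm 1.

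## 2 Architecture

As in the theorem of Young et al., the weights form an arbitrary fixed sequence revealed one at a time, and we count operations on real numbers. Arithmetic, square roots, comparisons and uniform draws from $[0,1]$ have unit cost. Indices and addresses are integers. There is no instruction converting a real to an integer, so real data affect them only through comparisons.

We assume $n\ge2$ and write $w(A)=\sum_{i\in A}w_i$. The letters $c,C$ denote positive absolute constants which may change between occurrences, and $\asymp$ means equality up to such factors. The algorithm has two parameters,

$$
\delta=c_0n^{-4},\qquad m=\lceil C_0\log n\rceil .
$$

The absolute constant $c_0$ is chosen sufficiently small, and then $C_0$ sufficiently large.

**Scale.** Let $h(\xi)=\xi/2$ for $0\le\xi\le1$ and $h(\xi)=1-1/(2\xi)$ for $\xi\ge1$. This function is increasing and concave. Define $\kappa_t>0$ and $\sigma_t>0$ by

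$$
\sum_{i\in T_t}h(\kappa_tw_i)=n-\tfrac12,\qquad \sigma_t^2=\sum_{i\in T_t}\min\Big(\kappa_tw_i,\frac1{\kappa_tw_i}\Big). \tag{2}
$$

The sequence $\kappa_t$ is deterministic and decreasing. We also maintain a number $\lambda_t$ with

$$
\lambda_t\in[\kappa_t/2,\,2\kappa_t],\qquad F_t(\lambda_t)\in[n-\tfrac34,\,n-\tfrac14],\qquad\text{where } F_t(\lambda)=\sum_{i\in T_t}\frac{\lambda w_i}{1+\lambda w_i}. \tag{3}
$$

**Classes.** Items are classified relative to an *anchor* $\alpha$. To set the anchor at time $t$, put $\alpha=\kappa_t$ and draw a threshold $\beta$ uniformly from $[\alpha/4,\alpha/2]$. The anchor is set at time $n$, and is set again whenever the scale falls below $\beta$. Thus $\alpha/4\le\kappa_t\le\alpha$ at the start of every update.

Item $i$ is *light* if $\alpha w_i\le1/4$, *heavy* if $\alpha w_i\ge32$, and *medium* otherwise. A light item stays light. Let $D_t$ be the set of light items of $T_t$ outside the memory. These are *retired*, and all other items are *listed*. An item which is not light contributes more than $1/32$ to the first sum in equation 2, and a light item contributes $\kappa_tw_i/2$. Hence at most $33n$ items are listed, and

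$$
\kappa_t\,w(D_t)\le2n. \tag{4}
$$

**Listed items.** For a listed item outside the memory we keep its weight but not its state. We maintain two balanced search trees ordered by weight, one for all listed items and one for the memory. Both carry subtree sums of $1$, $w_i$ and $1/w_i$.

The listed items form five *groups*, according to their class and whether they are in memory. Each group has a doubly linked list of its members, its size, and the power sums $\sum_i y(w_i)^k$ for $1\le k\le m$. The coordinate $y$ is given below, along with two functions used in Appendix D.

| class | $y(w)$ | $\zeta(z)$ | $b(z)$ |
|---|---|---|---|
| light | $w$ | $z$ | $1$ |
| medium | $(\alpha w-1)/(\alpha w+1)$ | $(z-\alpha)/(z+\alpha)$ | $z+\alpha$ |
| heavy | $1/w$ | $1/z$ | $z$ |

Inserting or deleting one item in all these structures takes $O(\log n)$ operations.

**Retired items.** These form a sixth group, whose members are not stored. For $B\subseteq D_t$, the *archive with truncated set $B$* consists of the number $w(B)$ and the numbers

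$$
A_k=\sum_{i\in D_t}w_i^k\quad(1\le k\le m),\qquad A_k=\sum_{i\in D_t\setminus B}w_i^k\quad(m<k\le n).
$$

Retiring an item costs $O(\log n)$ if it joins $B$, and $O(n)$ otherwise. The set $B$ itself is never stored. The algorithm holds at most two archives at once.

## 3 Algorithm

Update $t$ starts from $S=\mathcal M_t$, receives $w_t$, and discards one index $o\in S\cup\{t\}$. If $o\ne t$, the new state is written into the slot of $o$. We write $O=T_t\setminus S$ and $f_A(z)=\prod_{i\in A}(1+w_iz)$, and we use $[z^k]$ to extract a coefficient.

### 3.1 Replacement Rule

#### 3.1.1 Complete Archive Case

First suppose that nothing has been truncated. Let $K_t(\cdot\mid S)$ be the distribution on $S\cup\{t\}$ proportional to

$$
R(t)=e_n(T_t),\qquad R(x)=w_t\sum_{L\in\binom{T_t\setminus\{x\}}{n-1}}\frac{w^L}{|S\setminus L|}\quad(x\in S). \tag{5}
$$

**Lemma 1.** *The Markov chain which starts at $\mathcal M_n=T_n$ and discards according to $K_t$ satisfies equation 1 for all $t\ge n$.*

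*Proof.* See Appendix A. ∎

#### 3.1.2 Truncated Archive Case

For $B\subseteq D_t$ define

$$
\psi_B(z)=\exp\Big(-\sum_{i\in B}\sum_{k>m}\frac{(-1)^{k-1}(w_iz)^k}{k}\Big),\qquad f^B_O=f_O\,\psi_B,\qquad d_B=1-\delta\kappa_tw(B).
$$

Let $K_t^B(\cdot\mid S)$ be proportional to

$$
R^B(t)=[z^n]\,f_S(z)f_O^B(z),\qquad R^B(x)=d_B\,w_t\int_0^1[z^{n-1}]\,f_{S\setminus\{x\}}(z)\,f_O^B(uz)\,du. \tag{6}
$$

In equation 5 we have $|S\setminus L|=|L\cap O|+1$, so $K_t^\emptyset=K_t$. The factor $\psi_B$ removes exactly the terms which the archive has not recorded. The factor $d_B$ deliberately discourages admissions. It is the reason that the loss $\eta_t$ in the next lemma carries the factor $h(\kappa_tw_t)$, which makes the losses summable over time.

**Lemma 2.** *The numbers in equation 6 are positive, and all of them can be computed from the stored data in $O(n^2)$ operations and $O(n)$ space. There is an absolute constant $C_1$ such that, for every $S$ and all $B\subseteq B'\subseteq D_t$,*

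$$
K^B_t(o\mid S)\ \ge\ (1-\eta_t)\,K_t^{B'}(o\mid S)\quad\text{for all }o,
$$

*where $W=w(B'\setminus B)$ and $\eta_t=C_1\delta\kappa_th(\kappa_tw_t)W<1$. With $W$ held fixed, every continuation of the stream satisfies*

$$
\sum_{r\ge t}\eta_r\le\Gamma_tW,\qquad\text{where }\Gamma_t=4C_1\delta n\kappa_t .
$$

*Proof.* See Appendix C. ∎

Sampling from the truncated rule is much cheaper than computing it.

**Lemma 3.** *Given the stored data, an exact draw from $K_t^B(\cdot\mid S)$ takes $O(\log n)$ expected operations and $O(n)$ space, uniformly in $S$ and $B$.*

*Proof.* See Appendix D. ∎

### 3.2 Reservoir Sampling Procedure

By Lemma 2, we can simulate $K_t^B$ by following $K_t^{B'}$ with probability $1-\eta_t$ and making a *correction* otherwise. If no correction will ever occur, the archive for $B$ is no longer needed.

The algorithm is *settled* when it holds one archive, with truncated set $B$. It is *pending* when it holds two, with truncated sets $B\subseteq B'$, together with a number $U$ which determines the time of the first correction.

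---

**Algorithm 1: Exact reservoir sampling in logarithmic expected time**

*Setup.* Store the first $n$ states in uniformly random order. Build the structures of Section 2. Start settled, with $B=\emptyset$.

*Update $t$, for $t\ge n$.*

1. Choose the index $o$ to discard.
   - (a) If settled, draw $o$ from $K_t^B$ using Lemma 3.
   - (b) If pending and $U\ge\eta_t$, draw $o$ from $K_t^{B'}$ and set $U\leftarrow(U-\eta_t)/(1-\eta_t)$.
   - (c) If pending and $U<\eta_t$, draw $o$ from $\big(K_t^B-(1-\eta_t)K_t^{B'}\big)/\eta_t$. Drop the archive for $B'$ and become settled.
2. Set $\mathcal M_{t+1}=(\mathcal M_t\cup\{t\})\setminus\{o\}$.
3. Compute $\kappa_{t+1}$ and reset the anchor if $\kappa_{t+1}<\beta$. Update the trees and groups. Let $E=D_{t+1}\setminus D_t$, and add the contributions of $E$ to $A_1,\dots,A_m$. Compute $\sigma_{t+1}$ and $\lambda_{t+1}$.
4. If case 1(a) was used, set $B'\leftarrow B\cup E$ and $W\leftarrow w(E)$, draw a new uniform $U$, and become pending.
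5. If pending and $U\ge\Gamma_{t+1}W$, set $B\leftarrow B'$ and become settled.
6. Bring $A_{m+1},\dots,A_n$ up to date in each archive still needed, making a second copy only if the algorithm has remained pending after steps 4 and 5.

---

In a typical update, step 5 immediately accepts the truncation proposed in step 4. Step 6 then has nothing to do.

**Theorem 1.** *For every sequence of positive weights, Algorithm 1 has the following properties.*

1. *The process $(\mathcal M_t)_{t\ge n}$ has exactly the law of the Markov chain in Lemma 1.*
2. *On every run it stores $n$ states and $O(n)$ numbers.*
3. *The setup takes $O(n\log n)$ operations. For each $t\ge n$, update $t$ takes $O(\log n)$ expected operations.*

*The implied constants do not depend on $t$ or on the weights.*

*Proof.* See Appendix E. ∎

**Corollary 1.1.** *At every time $t\ge n$, each ordering of each set $S\in\binom{T_t}n$ occupies the memory slots with probability $w^S/(n!\,e_n(T_t))$.*

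*Proof.* The discarded indices are independent of the initial ordering. Given these indices, the current ordering is a bijective function of the initial one, so it is uniform. Now apply Theorem 1 and Lemma 1. ∎

Corollary 1.1 is the joint form of the slot-by-slot conditional probabilities in Theorem 1 of Young et al. (2018). We therefore obtain their full distributional guarantee.

## 4 Lower Bound

The logarithm cannot be removed in the model of Section 2, because a reservoir for equation 1 can be made to sort.

**Theorem 2.** *Consider any algorithm which reports a discarded index at each update and maintains equation 1, using any amount of space. For each $k\ge1$ there is a stream of $(k+1)n$ weights in $(0,1)$ on which its expected number of comparisons is at least $(k\log_2n!-2)/4$.*

*Proof.* See Appendix F. ∎

Since $k$ is arbitrary, no setup cost depending only on $n$ can absorb these comparisons. The optimal expected update time over worst-case streams is thus $\Theta(\log n)$.

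## 5 Conclusion

We have reduced the cost of writing to a product-weighted episodic memory from $O(n)$ operations to an optimal $\Theta(\log n)$ expected operations, with the same distribution and the same order of space. The result concerns writing only. Reading by a softmax over all stored states still takes linear time.

Like the original theorem, ours assumes exact real arithmetic and weights which do not react to the contents of the memory. We have not optimized constants or run experiments. Whether logarithmic time can be guaranteed on every run, rather than in expectation, is left open.

## A Proof of Lemma 1

We give the calculation of Broman et al. in the direction we need. Each $L$ in equation 5 occurs for exactly $|S\setminus L|$ values of $x$. Therefore

$$
\sum_oR(o)=e_n(T_t)+w_te_{n-1}(T_t)=e_n(T_{t+1}).
$$

Equation 1 is trivial at time $n$. Assume it at time $t$. An $n$-set $S\subseteq T_t$ then has probability $w^S/e_n(T_{t+1})$ at time $t+1$. A set $A\cup\{t\}$ with $A\in\binom{T_t}{n-1}$ has probability

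$$
\frac{w^Aw_t}{e_n(T_t)\,e_n(T_{t+1})}\sum_{x\in T_t\setminus A}\ \sum_{L\in\binom{T_t\setminus\{x\}}{n-1}}\frac{w_xw^L}{|(A\cup\{x\})\setminus L|}.
$$

Put $L'=L\cup\{x\}$. The last denominator equals $|A\setminus L'|+1=|L'\setminus A|$. Each $n$-set $L'$ arises from exactly this many choices of $x$. The double sum is therefore $e_n(T_t)$, which completes the induction. ∎

## B Estimates for the Replacement Rule

In Appendices B to D we omit the subscript $t$ from $\kappa,\sigma,\lambda,F$ and $D$ when the time is fixed.

**Lemma 4.** *We have $1\le\sigma^2\le2n$ and $F(\kappa/2)\le n-\frac12\le F(2\kappa)$. At most $32\sigma^2$ items are medium. For every $\lambda\in[\kappa/2,2\kappa]$,*

$$
\frac{\sigma^2}8\le\lambda F'(\lambda)=\sum_{i\in T_t}\frac{\lambda w_i}{(1+\lambda w_i)^2}\le2\sigma^2 .
$$

*Proof.* We have $\min(\xi,1/\xi)=2\min(h(\xi),1-h(\xi))$. This is at most $2h(\xi)$, and it is twice the distance from $h(\xi)$ to the integers. The first sum in equation 2 is a half-integer, which gives both bounds on $\sigma^2$.

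The bounds on $F$ follow from $h(\xi/2)\le\xi/(1+\xi)\le h(2\xi)$. A medium item has $1/16<\kappa w_i<32$, so it contributes at least $1/32$ to $\sigma^2$. Finally, $\xi/(1+\xi)^2$ lies between $\frac14\min(\xi,1/\xi)$ and $\min(\xi,1/\xi)$. ∎

In particular, a number $\lambda$ satisfying equation 3 exists.

**Lemma 5.** *Let $N$ be a finite sum of independent Bernoulli variables, and let $s=\sqrt{1+\operatorname{Var}N}$. For every integer $k$,*

$$
P(N=k)\le\frac Cs\,e^{-|k-\mathbb EN|/s}.
$$

*If $|k-\mathbb EN|\le3/4$, then also $P(N=k)\ge c/s$.*

*Proof.* For $p\in[0,1]$ and $q=1-p$,

$$
|q+pe^{\mathrm i\theta}|=\big(1-4pq\sin^2(\theta/2)\big)^{1/2}\le e^{-2pq\sin^2(\theta/2)}. \tag{7}
$$

Fourier inversion gives $\max_kP(N=k)\le C/s$. Now tilt the law by $e^{\gamma N}$, where $\gamma=\pm1/s$ has the sign of $k-\mathbb EN$. The summands remain independent, and each variance falls by at most a factor $e$. The tilted law therefore satisfies $P_\gamma(N=k)\le C/s$. Since $e^a\le1+a+a^2$ for $|a|\le1$, we have $\mathbb Ee^{\gamma(N-\mathbb EN)}\le e^{\gamma^2\operatorname{Var}N}\le e$. The upper bound follows from

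$$
P(N=k)=P_\gamma(N=k)\;\mathbb Ee^{\gamma(N-\mathbb EN)}\;e^{-\gamma(k-\mathbb EN)}.
$$

For the lower bound we use two classical facts. The law of $N$ is log-concave, and its modes lie within distance $1$ of $\mathbb EN$ (Darroch, 1964). So one of $k-1,k,k+1$ is a mode. By Chebyshev's inequality, a mode has probability at least $c/s$.

If $k$ is a mode we are done. Otherwise, by symmetry, suppose that $k+1$ is a mode, and put $r=P(N=k)/P(N=k+1)<1$. Log-concavity gives $P(N=k+1-j)\le r^j$ for $j\ge1$. Hence

$$
\tfrac14\le k+1-\mathbb EN\le\sum_{j\ge1}jr^j=\frac r{(1-r)^2},
$$

which forces $r\ge1/6$. ∎

We next express equation 5 through Bernoulli variables. Fix $S$, and fix $\lambda$ as in equation 3. For $i\in T_t$ let $X_i$ be independent Bernoulli variables with means $p_i=\lambda w_i/(1+\lambda w_i)$, and put $q_i=1-p_i$. For $x\in S$ define

$$
N=\sum_{i\in T_t}X_i,\qquad N_x=N-X_x,\qquad Y=\sum_{i\in O}X_i,\qquad G_x(u)=\mathbb E\big[u^Y\mathbf 1\{N_x=n-1\}\big].
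$$

With $I_t=P(N=n)$ and $I_x=\int_0^1G_x(u)\,du$, equation 5 becomes

$$
\frac{\lambda^nR(t)}{f_{T_t}(\lambda)}=I_t,\qquad \frac{\lambda^nR(x)}{f_{T_t}(\lambda)}=\lambda w_t\,q_x\,I_x. \tag{8}
$$

The numbers $I_t$ and $G_x(u)$ are Fourier coefficients of

$$
\varphi(\theta)=\prod_{i\in T_t}(q_i+p_ie^{\mathrm i\theta}),\qquad \varphi_x(u,\theta)=\prod_{i\in S\setminus\{x\}}(q_i+p_ie^{\mathrm i\theta})\prod_{i\in O}(q_i+up_ie^{\mathrm i\theta}),
$$

at frequencies $n$ and $n-1$ respectively.

Put $\hat q_x=\min(1,1/(\lambda w_x))\in[q_x,2q_x]$ and $Q=\sum_{x\in S}\hat q_x$. Since $\sum_{x\in S}q_x=\mathbb EY+n-F(\lambda)$, equation 3 gives

$$
\tfrac14\le Q\le n,\qquad \tfrac12Q-\tfrac34\le\mathbb EY\le Q. \tag{9}
$$

These inequalities hold for every $S$, however unlikely it is.

**Lemma 6.** *For $x\in S$, $u\in[0,1]$ and $|\theta|\le\pi$,*

$$
|\varphi(\theta)|\le e^{-c\sigma^2\theta^2},\qquad |\varphi_x(u,\theta)|\le Ce^{-(1-u)Q/4-c\sigma^2\theta^2},
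$$

$$
G_x(u)\le\frac C\sigma e^{-(1-u)Q/4},\qquad G_x'(1)\le\frac{CQ}\sigma,\qquad I_t\asymp\frac1\sigma,\qquad I_x\asymp\frac1{\sigma Q}.
$$

*Proof.* Lemma 4 gives $\operatorname{Var}N\asymp\sigma^2$, so the first bound follows from equation 7.

The number $q+upe^{\mathrm i\theta}$ is a convex combination of $q$ and $q+pe^{\mathrm i\theta}$. Its modulus is therefore at most $e^{-pq\sin^2(\theta/2)}$. It is also at most $q+up\le e^{-(1-u)p}$. Thus $|\varphi_x|$ is bounded both by $e^{-(\operatorname{Var}N-1/4)\sin^2(\theta/2)}$ and by $e^{-(1-u)\mathbb EY}$. Taking the geometric mean and using equation 9 gives the second bound. Integrating over $\theta$ gives the third.

Removing at most two summands from $N$ leaves $1+\operatorname{Var}\asymp\sigma^2$. So Lemma 5 gives

$$
G_x'(1)=\sum_{i\in O}p_i\,P(N_x-X_i=n-2)\le CQ/\sigma .
$$

By equation 3, $|\mathbb EN-n|\le3/4$ and $|\mathbb EN_x-(n-1)|\le3/4$. Lemma 5 now gives $I_t\asymp1/\sigma$ and $G_x(1)\asymp1/\sigma$.

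The polynomial $G_x$ has nonnegative coefficients, so it is convex on $[0,1]$. Hence $G_x(u)\ge G_x(1)-(1-u)G_x'(1)\ge G_x(1)/2$ whenever $1-u\le c/Q$, where we may take $c\le1/4$. This proves the lower bound on $I_x$. The upper bound follows by integrating the bound on $G_x$. ∎

## C Proof of Lemma 2

**Computation.** Expanding $\log f_D$ gives

$$
f_O^B(z)\equiv f_{O\setminus D}(z)\exp\Big(\sum_{k=1}^n\frac{(-1)^{k-1}A_kz^k}{k}\Big)\pmod{z^{n+1}} .
$$

The coefficients of the exponential follow from the differential equation $(e^g)'=g'e^g$. Thus $f_S$ and $f_O^B$ can be computed to degree $n$ in $O(n^2)$ operations. For each $x$ in turn, divide $f_S$ by $1+w_xz$ and evaluate

$$
R^B(x)=d_Bw_t\sum_{k=0}^{n-1}\frac{[z^{n-1-k}]f_{S\setminus\{x\}}\cdot[z^k]f_O^B}{k+1}.
$$

This takes $O(n)$ operations for each $x$, and $O(n)$ space overall.

**Positivity.** Define $I_o^B$ by

$$
\frac{\lambda^nR^B(t)}{f_{T_t}(\lambda)}=I^B_t,\qquad \frac{\lambda^nR^B(x)}{f_{T_t}(\lambda)}=d_B\,\lambda w_t\,q_x\,I^B_x .
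$$

A light item has $\lambda w_i\le1/2$, so $\psi_B$ is analytic on a neighborhood of the disc $|z|\le\lambda$. By Cauchy's formula, $I_t^B$ and $I_x^B$ are given by the same Fourier integrals as $I_t$ and $I_x$, with extra factors $\psi_B(\lambda e^{\mathrm i\theta})$ and $\psi_B(u\lambda e^{\mathrm i\theta})$ respectively.

On this disc, item $i$ contributes at most $\sum_{k>m}(\lambda w_i)^k\le2^{2-m}\kappa w_i$ in modulus to the exponent of $\psi_B$. By equation 4 the whole exponent has modulus at most $2^{3-m}n\le1/2$. Since $|\varphi|\le1$ and $|\varphi_x|\le1$, we obtain

$$
|I_o^{B'}-I_o^B|\le2^{3-m}\kappa W,\qquad |I_o^B-I_o|\le2^{4-m}n. \tag{10}
$$

Lemma 6 gives $I_o\ge cn^{-3/2}$. For large $C_0$ it follows that $I_o/2\le I_o^B\le2I_o$. For small $c_0$ we have $\delta\kappa w(D)\le1/128$. All the $R^B(o)$ are therefore positive.

These bounds and Lemma 6 also give $\sum_{x\in S}R^B(x)\le C\lambda w_tR^B(t)$. The probability $a$ of admission under $K_t^B$ thus satisfies

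$$
a\le C\min(1,\lambda w_t)\le\tfrac13C_1\,h(\kappa w_t) \tag{11}
$$

for an absolute constant $C_1$, which does not depend on $c_0$ or $C_0$. Then $\eta_t\le2C_1\delta n<1$ for small $c_0$.

**Domination.** Put $\varepsilon=\delta\kappa W\le1/128$ and $r_o=R^{B'}(o)/R^B(o)$. For large $C_0$, equation 10 gives

$$
\Big|\frac{I_o^{B'}}{I_o^B}-1\Big|\le Cn^{3/2}2^{-m}\kappa W\le\frac\varepsilon4 .
$$

Also $d_{B'}/d_B=1-\varepsilon/d_B\in[1-2\varepsilon,\,1-\varepsilon]$. Hence $r_t\in[1-\varepsilon/4,\,1+\varepsilon/4]$, while $r_x\in[1-9\varepsilon/4,\,1-3\varepsilon/4]$ for $x\in S$. In particular,

$$
(1-3\varepsilon)\,r_t\le r_x\le r_t .
$$

Together with equation 11, this gives

$$
\frac{K_t^{B'}(o\mid S)}{K_t^B(o\mid S)}=\frac{r_o}{\sum_{o'}K_t^B(o'\mid S)\,r_{o'}}\le\frac1{1-3\varepsilon a}\le\frac1{1-\eta_t}.
$$

**Summability.** Fix $j\ge0$. Take any finite nonempty set of times $r\ge t$ with $\kappa_r\in(2^{-j-1}\kappa_t,\,2^{-j}\kappa_t]$, and let $r^*$ be its last element. Concavity gives $h(\kappa_rw_r)\le2h(\kappa_{r^*}w_r)$ for each such $r$.

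By equation 2 at time $r^*$, the terms $h(\kappa_rw_r)$ with $r<r^*$ sum to at most $2n-1$. The last term is at most $1$. Summing over $j$,

$$
\sum_{r\ge t}\kappa_rh(\kappa_rw_r)\le\sum_{j\ge0}2n\,2^{-j}\kappa_t=4n\kappa_t .
$$

Multiplying by $C_1\delta W$ completes the proof. ∎

## D Proof of Lemma 3

We first evaluate products over groups, then approximate $I_o$, and finally sample.

We will need complex exponentials with arguments of modulus $O(n)$. These can be computed to relative error $n^{-C}$, for any fixed $C$, in $O(\log n)$ arithmetic operations: halve the argument $O(\log n)$ times, sum $O(\log n)$ Taylor terms, and square repeatedly. A similarly accurate value of $\pi$ is computed during setup.

Call a complex number $z$ with $|z|\le\lambda$ *regular* for a group if one of the following holds:

- the group is light, which includes the retired group;
- the group is medium and $\operatorname{Re}z\ge0$;
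- the group is heavy and $|z|\ge\lambda/2$.

**Lemma 7.** *Fix a constant $C_2$ and take $C_0$ sufficiently large. Let $\lambda\in[\kappa/2,2\kappa]$. If $z$ is regular for a group $H$, then $f_H(z)/f_H(\lambda)$ can be computed to within $n^{-C_2}$ in $O(\log n)$ operations. The same holds for $F(\lambda)$.*

*Proof.* In each row of the table in Section 2, $1+wz$ equals $b(z)(1+y(w)\zeta(z))$ times a factor independent of $z$. Since $\lambda\in[\alpha/8,2\alpha]$, a regular point satisfies $|y(w_i)\zeta(z)|\le31/33$ for all $i\in H$. The point $\lambda$ is always regular. Therefore

$$
\frac{f_H(z)}{f_H(\lambda)}=\Big(\frac{b(z)}{b(\lambda)}\Big)^{|H|}\exp\Big(\sum_{k\ge1}\frac{(-1)^{k-1}}k\big(\zeta(z)^k-\zeta(\lambda)^k\big)\sum_{i\in H}y(w_i)^k\Big).
$$

At regular points $\sum_{i\in H}|y(w_i)\zeta(z)|=O(n)$. This follows from the size of a listed group, or from equation 4 for the retired group. So the exponent is $O(n)$, and stopping at $k=m$ changes it by $O(n(31/33)^m)$.

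The first $m$ power sums of every group are stored exactly. The prefactor is $1$ for light groups, and is otherwise found by repeated squaring. The left side has modulus at most $1$, so a small relative error gives a small absolute error.

The contribution of $H$ to $F(\lambda)$ is

$$
\frac{\lambda f_H'(\lambda)}{f_H(\lambda)}=|H|\frac{\lambda b'(\lambda)}{b(\lambda)}+\lambda\zeta'(\lambda)\sum_{k\ge1}(-\zeta(\lambda))^{k-1}\sum_{i\in H}y(w_i)^k .
$$

Here too $\sum_{i\in H}|\lambda\zeta'(\lambda)y(w_i)|=O(n)$, so the same truncation bound applies. ∎

Let $J=\lceil2\log_2n\rceil$, and again fix $\lambda$ as in equation 3.

**Lemma 8.** *For $1\le j\le J+1$ and any given $x\in S$, the numbers $\sigma I_t$ and $\sigma QI_x$ can be computed deterministically to within $2^{-j}$ in $O(2^{j/2}j^5\log n)$ operations.*

*Proof.* We treat $I_x$, after temporarily deleting $x$ from its group. For $I_t$, use only the last two steps below, with $\varphi$, $N$ and frequency $n$.

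*The integral over $u$.* Put $u_0=\max(0,1-C_3j/Q)$. By Lemma 6, for a large constant $C_3$ the integral of $G_x$ over $[0,u_0]$ is at most $2^{-j}/(3\sigma Q)$.

On $[u_0,1]$ use the trapezoid rule with mesh $\ell\le c2^{-j/2}/Q$. This needs $O(j2^{j/2})$ nodes. Since $G_x$ is convex and nondecreasing, the error is at most

$$
\frac{\ell^2}8\int_{u_0}^1G_x''(u)\,du\le\frac{\ell^2}8G_x'(1)\le\frac{2^{-j}}{3\sigma Q}.
$$

The interval has length at most $C_3j/Q$. It therefore suffices to find $G_x(u)$ at each node to within $c4^{-j}/\sigma$, for a sufficiently small $c$.

*The Fourier coefficient.* Let $\nu$ be a power of three in $[C_4j\sigma,\,3C_4j\sigma]$, and put $\theta_l=2\pi l/\nu$. Then

$$
\frac1\nu\sum_{|l|<\nu/2}\varphi_x(u,\theta_l)\,e^{-\mathrm i(n-1)\theta_l}=\mathbb E\big[u^Y\mathbf 1\{N_x\equiv n-1\ (\mathrm{mod}\ \nu)\}\big].
$$

By Lemma 5, the right side exceeds $G_x(u)$ by at most

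$$
\sum_{k\ne0}P(N_x=n-1+k\nu)\le C\sigma^{-1}e^{-c\nu/\sigma}.
$$

This is small enough when $C_4$ is large.

On the left side, keep only the terms with $|l|\le C_5j^2$, where $C_5$ is an integer. By Lemma 6 and comparison with a Gaussian integral, the omitted terms contribute at most

$$
C\sigma^{-1}\exp\big(-c\,(C_5j^2\sigma/\nu)^2\big).
$$

This is small enough when $C_5$ is large compared with $C_4$. There remain $O(j^2)$ terms, each with weight $1/\nu\le1/\sigma$. It suffices to evaluate each to within $c4^{-j}/j^2$, a tolerance which is at least $n^{-C}$.

*The remaining terms.* The value $\varphi_x(u,\theta)$ is a product of six ratios $f_H(z)/f_H(\lambda)$, each of modulus at most $1$. Here $z=\lambda e^{\mathrm i\theta}$ for groups in memory, and $z=u\lambda e^{\mathrm i\theta}$ for the others. We use Lemma 7, except in the following two cases.

- The group is medium and $|\theta_l|>1$. Then $\nu<2\pi C_5j^2$, so $\sigma=O(j)$. By Lemma 4 the group has $O(j^2)$ members.
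- The group is heavy and outside the memory, and $u<1/2$. Then $u_0<1/2$, so $Q<2C_3j$. Each member has $p_i\ge4/5$. By equation 9 the group has $O(j)$ members.

In both cases the group is listed, and we multiply its factors directly.

Each term is $2n$-Lipschitz in $\theta$, because $\mathbb E|N_x-(n-1)|\le2n$. We may therefore replace $e^{\mathrm i\theta_l}$ by an approximation normalized to have modulus one. A term costs $O(\log n+j^2)$ operations, and there are $O(j^32^{j/2})$ terms over all nodes. ∎

*Proof of Lemma 3.* We use rejection sampling with the proposal

$$
\rho(t)=\frac1{1+\lambda w_t},\qquad \rho(x)=\frac{\lambda w_t}{1+\lambda w_t}\cdot\frac{\hat q_x}Q\quad(x\in S).
$$

The subtree sums in the memory tree let us compute $Q$ and draw from $\rho$ in $O(\log n)$ operations.

Let $Z$ be $f_{T_t\setminus D}(\lambda)$ times a deterministic approximation of $\exp\big(\sum_{k\le m}(-1)^{k-1}A_k\lambda^k/k\big)$ with relative error at most $2^{-m}$. Then $Z/f_{T_t}(\lambda)=1+O(n2^{-m})$. The number $Z$ is the same in every trial, and it can be computed in $O(n)$ operations if required. We accept a proposal $o$ with probability

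$$
g(o)=\frac{c_1\sigma\lambda^nR^B(o)}{(1+\lambda w_t)\,\rho(o)\,Z}.
$$

Since $\rho(o)g(o)$ is proportional to $R^B(o)$, the accepted index has exactly the law $K_t^B$, provided that $g\le1$.

To bound $g$, compare it with

$$
g^*(t)=c_1\sigma I_t,\qquad g^*(x)=c_1\frac{q_x}{\hat q_x}\,\sigma QI_x .
$$

By Lemma 6 we can fix $c_1\le1$ so that $c\le g^*\le1/2$. Equations 4, 8 and 10 give $g/g^*=1+O(\delta n+n^{5/2}2^{-m})$. Our choice of $c_0$ and $C_0$ therefore ensures

$$
c/2\le g\le1,\qquad |g-g^*|\le\tfrac14n^{-2}\le2^{-J-1}.
$$

In particular the expected number of trials is $O(1)$.

It remains to decide whether a fresh uniform number $U'$ is below $g(o)$. For $j=1,\dots,J$, Lemma 8 provides a number $g_j$ with $|g_j-g^*(o)|\le2^{-j-1}$, and hence $|g_j-g(o)|\le2^{-j}$. Stop as soon as $|U'-g_j|>2^{-j}$, since the answer is then certain. If all $J$ stages are inconclusive, compute $g(o)$ exactly using Lemma 2.

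Stage $j$ is reached with probability at most $2^{2-j}$. The exact computation is reached with probability at most $2^{1-J}\le2n^{-2}$. The expected cost of a trial is thus

$$
O(\log n)+\sum_{j\ge1}2^{2-j}\,O(2^{j/2}j^5\log n)+2n^{-2}\,O(n^2)=O(\log n).
$$

The trials are independent and identically distributed, so Wald's identity completes the proof. ∎

## E Proof of Theorem 1

We prove exactness first and then bound the two remaining costs. By an *attempt* we mean the period from an execution of step 4 until the algorithm is next settled.

**Lemma 9.** *Algorithm 1 produces the Markov chain of Lemma 1.*

*Proof.* Condition on all anchor thresholds. Fix a horizon $t^*$ and a feasible sequence of discarded indices $o_n,\dots,o_{t^*-1}$. Along this path, the memories $S_r$ and the retired sets $D_r$ are determined. For $B\subseteq D_t$ and $r\ge t$ write

$$
k_r^B=K_r^B(o_r\mid S_r),\qquad \Pi_t(B)=\prod_{r=t}^{t^*-1}k_r^B .
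$$

These are defined because $D_t\subseteq D_r$.

We claim the following. Given any history which follows the path up to the start of update $t$ and is then settled with truncated set $B$, the probability of following the rest of the path is $\Pi_t(B)$. We use backward induction on $t$. The case $t=t^*$ is trivial.

Update $t$ chooses $o_t$ with probability $k_t^B$. It then begins an attempt, with $B'=B\cup E$ and a fresh $U$. The numbers $\eta_r$ for $r>t$ are now determined. Define

$$
U_{t+1}=U,\qquad U_{r+1}=\frac{U_r-\eta_r}{1-\eta_r},\qquad \tau=\inf\{r>t:U_r<\eta_r\}.
$$

Given $\tau\ge r$, the number $U_r$ is uniform. Hence $P(\tau=r)=\eta_r\prod_{t<s<r}(1-\eta_s)$.

If $U_r\ge\sum_{s\ge r}\eta_s$, then $U_r\ge\eta_r$ and $U_{r+1}\ge\sum_{s\ge r+1}\eta_s$. By the summability in Lemma 2, step 5 can therefore end the attempt only when $\tau=\infty$. Now condition on $U$ and consider two cases.

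- Suppose $\tau=r<t^*$. The algorithm uses $K^{B'}$ strictly between updates $t$ and $r$, and makes a correction at update $r$. It starts update $r+1$ settled with $B$, and from there it follows the path with probability $\Pi_{r+1}(B)$ by induction.
- Suppose $\tau\ge t^*$. The algorithm uses $K^{B'}$ until it reaches the horizon or settles with $B'$. By induction, it follows the path from update $t+1$ with probability $\Pi_{t+1}(B')$ in either event.

Put $a_r=(1-\eta_r)k_r^{B'}$. Averaging over $U$, the probability of following the path from update $t+1$ is

$$
\sum_{r=t+1}^{t^*-1}\Big(\prod_{t<s<r}a_s\Big)(k_r^B-a_r)\,\Pi_{r+1}(B)+\prod_{t<s<t^*}a_s=\Pi_{t+1}(B),
$$

because the sum telescopes. Multiplying by $k_t^B$ proves the claim.

At time $n$ we have $B=\emptyset$. The path therefore has probability $\prod_rK_r(o_r\mid S_r)$, which does not depend on the thresholds. ∎

**Lemma 10.** *For each $t$, the algorithm is pending at the start of update $t$ with probability $O(n^{-2})$.*

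*Proof.* For $s<t$, let $W_s$ be the value of $W$ in the attempt begun at update $s$, or zero if none is begun. Condition on the history just before its number $U$ is drawn.

The attempt can still be open at the start of update $t$ only if $U_t\in[0,\Gamma_tW_s)$. Here $U_t$ is a fixed affine function of $U$ with slope at least $1$. So this event has conditional probability at most $\Gamma_tW_s$.

Different attempts concern disjoint subsets of $D_t$. By equation 4, $\sum_{s<t}W_s\le2n/\kappa_t$. The total probability is therefore at most $2n\Gamma_t/\kappa_t=8C_1\delta n^2=O(n^{-2})$. ∎

**Lemma 11.** *For each $t$, step 3 takes $O(\log n)$ expected operations.*

*Proof.* We consider its three tasks in turn.

*Computing the scale.* First insert item $t$ into the tree of listed items. For $\kappa\le\alpha$, the items of $D_t$ contribute $\kappa A_1/2$ to equation 2. Since $\kappa_{t+1}\le\alpha$, it is the unique solution of

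$$
\frac{\kappa A_1}2+\sum_{i\in T_{t+1}\setminus D_t}h(\kappa w_i)=n-\tfrac12 .
$$

The left side is increasing in $\kappa$. Between consecutive breakpoints $1/w_i$ it is a linear combination of $\kappa$, $1$ and $1/\kappa$. One descent of the tree, accumulating subtree sums, finds the correct interval and these coefficients. We then solve an equation of degree at most two. The same sums give $\sigma_{t+1}$.

*Resetting the anchor.* Without a reset, only items $t$ and $o$ need attention. With a reset, we also remove and reclassify every item which was not light under the old anchor and is not heavy under the new one. These items form a range in the tree, and each costs $O(\log n)$. All other items keep their class and their coordinate $y$.

Put $\Delta=\log(\kappa_t/\kappa_{t+1})$. For an affected item $i\in T_t$, the interval $[\kappa_{t+1}w_i,\,\kappa_tw_i]$ meets $[1/16,32]$. Since $\xi h'(\xi)=\frac12\min(\xi,1/\xi)$, we get

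$$
h(\kappa_tw_i)-h(\kappa_{t+1}w_i)\ge c\min(1,\Delta).
$$

By equation 2, these differences sum over all of $T_t$ to $h(\kappa_{t+1}w_t)<1$. So at most $C/\min(1,\Delta)$ items are affected.

A reset at update $t$ requires an anchor in $[\kappa_t,4\kappa_t]$ whose threshold lies in $(\kappa_{t+1},\kappa_t]$. Successive anchors fall by a factor greater than $2$, so at most two lie in this range. At the moment such an anchor is set, its threshold lands in that interval with conditional probability at most $4(\kappa_t-\kappa_{t+1})/\kappa_t\le4\Delta$. A reset therefore has probability at most $\min(1,8\Delta)$. The expected number of affected items is $O(1)$.

*Restoring equation 3.* Let $\kappa,\sigma,F$ refer to time $t+1$. Start from $\lambda=\min(\lambda_t,2\kappa)$. By equation 3 at time $t$ and Lemma 4, we have $\lambda\in[\kappa/2,2\kappa]$ and $n-\frac34\le F(\lambda)\le n+\frac34$.

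Lemma 7 gives an estimate $\hat F$ with error at most $1/16$. While $\hat F(\lambda)>n-\frac38$, set

$$
\lambda\leftarrow\max\Big(\frac\kappa2,\ \frac{\lambda}{1+1/(16\sigma^2)}\Big).
$$

By Lemma 4, each move lowers $F$ by at most $1/8$. A move is made only when $F(\lambda)>n-\frac7{16}$, so $F$ stays at least $n-\frac34$. On exit, $F(\lambda)\le n-\frac5{16}$. Thus equation 3 holds.

The loop stops if it reaches $\kappa/2$, because $F(\kappa/2)\le n-\frac12$. Every other move lowers $F$ by at least $(\sigma^2/8)/(17\sigma^2)=1/136$. Hence there are $O(1)$ moves, each costing $O(\log n)$. ∎

*Proof of Theorem 1.* The first statement is Lemma 9.

For the second, the algorithm holds $n$ states, $O(n)$ listed weights, $O(m)$ power sums for the listed groups, and at most two archives. The working space in Lemmas 2 and 3 is $O(n)$.

For the third, the initial shuffle and the data structures take $O(n\log n)$ operations. By Lemma 4, bisection on $[\kappa_n/2,2\kappa_n]$ finds $\lambda_n$ with $O(\log n)$ direct evaluations of $F_n$, each of cost $O(n)$.

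In update $t$, steps 1(a) and 3 have expected cost $O(\log n)$ by Lemmas 3 and 11. Steps 2, 4 and 5 take constant time. Steps 1(b), 1(c) and 6 cost $O(n^2)$, by Lemma 2 and because $|E|=O(n)$. They involve work only if the algorithm is pending at the start of update $t$ or of update $t+1$. By Lemma 10 their expected cost is $O(1)$. ∎

## F Proof of Theorem 2

We adapt the decision tree bound for sorting. Put $t^*=(k+1)n$ and $\Lambda=2t^*2^{t^*}$. Divide $T_{t^*}$ into $k+1$ consecutive blocks of length $n$. Let $\chi$ permute each of the first $k$ blocks uniformly and independently, and fix the last block pointwise. Set $w_i=\Lambda^{\chi(i)-t^*}$.

At any time $t\le t^*$, every $n$-subset other than the $n$ heaviest items has product at most $1/\Lambda$ times the largest product. By equation 1 and a union bound, with probability at least $1/2$ the memory holds the $n$ heaviest items at all times $n\le t\le t^*$.

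The items with $\chi$-values $0,\dots,r$ have all arrived before update $n+r$. On the event above, this update therefore discards $\chi^{-1}(r)$, for each $0\le r<kn$. Call a run *successful* if it reports this sequence. The output of a successful run determines $\chi$.

Now fix the algorithm's random numbers. Its control flow and integer outputs are determined by the outcomes of its comparisons. Put $\ell=k\log_2n!-2$, which we may assume is positive. A binary decision tree has at most $2^\ell=(n!)^k/4$ leaves of depth at most $\ell$. So at most a quarter of the choices of $\chi$ give a successful run with at most $\ell$ comparisons.

Averaging over the random numbers and $\chi$, the algorithm makes more than $\ell$ comparisons with probability at least $1/2-1/4$. Its expected number of comparisons is therefore at least $\ell/4$, and some fixed $\chi$ attains this bound. ∎
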